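# A Cube-Root Law for Learning Halfspaces from Few Attributes per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that reads only $k$ of the $d$ attributes of each training example must compensate with more examples. The exchange rate is known for least squares, but not for linear classification or nonsmooth losses. We show that the number $n$ of examples needed to learn a halfspace of margin $\gamma$ to error $\varepsilon$ satisfies
$$\log n\asymp\Big[\Big(\frac1k-\frac1d\Big)\frac{\log^4(1/\varepsilon)}{\gamma^2}\Big]^{1/3}+\log\frac{d}{k\gamma\varepsilon}$$
on a range of budgets that includes $C\gamma^{-1/2}\log(1/\varepsilon)\le k\le d/2$. For the hinge and absolute losses, the exponent is instead $(1/k-1/d)/\varepsilon^2$. A one-pass algorithm attains both rates, and the lower bounds hold for fully adaptive learners.

## I. Introduction

Linear predictors underlie the perceptron, support vector machines and median regression. Their usual guarantees assume that training examples are seen in full. In many applications each attribute has a cost. For example, a patient in a clinical study may agree to only a few tests. Ben-David and Dichterman [1] modeled this by letting the learner choose at most $k$ attributes of each example.

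For the squared loss, the restriction is cheap: $O(d/(k\varepsilon^2))$ examples suffice [2], [3]. Cesa-Bianchi, Shalev-Shwartz and Shamir [2] asked how to treat other losses. The available answers have two limitations. First, the guarantee for support vector regression in [3] respects the budget only in expectation. Second, under a strict budget, Bullins, Hazan and Koren [4] showed that the hinge and absolute losses cannot be minimized to arbitrary precision, but this does not determine what an attainable precision costs. To our knowledge, the cost has remained open even for data separable with a margin.

We determine this cost with an algorithm called Trigonometric Reweighted Attribute Descent (TRAD) and with matching lower bounds. Our contributions are the following.

- First, we estimate $F(\langle w,x\rangle)x$ from at most $k$ attributes, for any trigonometric polynomial $F$. The degree $N$ of $F$ inflates the second moment by only $\exp(O(N^2(1/k-1/d)))$.
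- Second, we determine the sample complexity of large-margin halfspaces up to a constant factor in its logarithm. For constant error and $k\le d/2$, the exponent is $(k\gamma^2)^{-1/3}$. The lower bound also covers learners that output nonlinear classifiers.
- Third, we extend the algorithm to every convex Lipschitz loss, and prove that its exponent is optimal for the hinge and absolute losses.

## II. Problem Definition and Related Work

### A. Notations and Problem Definition

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. For a function, $\|\cdot\|$ denotes the supremum norm. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Throughout, $1\le k<d$ and $0<\gamma,\varepsilon\le2^{-8}$. We write
$$\sigma^2=\frac1k-\frac1d,\qquad \kappa=\min\{k,d-k\},\qquad L=\log\frac1\varepsilon .$$

Examples $(x_i,y_i)$, $i\le n$, are drawn independently from an unknown distribution with $x_i\in\mathbb B$. The learner sees all labels and at most $k$ coordinates of each $x_i$. It may randomize, choose coordinates adaptively, and return to earlier examples. Test examples are fully observed. We consider two tasks.

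*Classification.* Labels are $\pm1$, and some $w^*\in\mathbb B$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely. Let $n_{\rm mar}$ be the least $n$ for which some learner outputs a classifier of expected error at most $\varepsilon$ under every such distribution.

*Convex losses.* The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$, and the risk of $w$ is $\mathbb E\,\ell(\langle w,x\rangle,y)$. Let $n_\ell$ be the least $n$ for which some learner outputs $\hat w\in\mathbb B$ whose expected risk exceeds the minimum over $\mathbb B$ by at most $\varepsilon$, under every distribution.

The absolute loss is $|t-y|$ with $|y|\le1$. The hinge loss is $(\frac12-yt)_+$ with $y=\pm1$, which is a rescaling of the usual hinge loss for predictors of norm at most 2.

### B. Related Work

Earlier work falls into three groups.

- *Reweighted sampling.* Inverse-probability weighting [5] gives unbiased estimates of linear and quadratic statistics, which is all that least squares requires [2], [3]. We follow [3] in sampling according to $w_j^2$. We also add two sampling weights so that each controls a different part of the variance, as Chen et al. [6] do for covariance estimation.
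- *Nonquadratic losses.* Randomized Taylor expansions give unbiased gradients for analytic losses [3], [7], but use an unbounded number of observations per example. Our products are closer to the Poisson estimator of an exponential [8]. The closest work under a strict budget is [4], which gives precision barriers and a general algorithm of limited precision. For missing rather than selected covariates, see the minimax analysis of logistic regression in [9]; see also [10] on erasures.
- *Polynomial methods.* Moment matching under Gaussian noise is a standard route to lower bounds [11]. Wu and Yang [12] use Chebyshev polynomials to hide mass at zero. Dagan and Feldman [13] use moment-matched, nearly separated distributions against noninteractive private learning of halfspaces. Klivans and Servedio [14] exploit the square-root saving of one-sided Chebyshev approximation under a margin. We use all of these ideas.

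## III. Our Proposal

### A. Method and Algorithm

Fix $w\in\mathbb B$ and a real trigonometric polynomial $F(t)=\sum_{|\nu|\le N}c_\nu e^{\mathrm i\nu t}$. Form a set $S$ by including each coordinate $j$ independently with probability
$$p_j=\frac{w_j^2+1/d}{w_j^2+1/d+32\sigma^2}.\tag{1}$$
If $|S|>k$, read nothing and put $G=0$. Otherwise read the coordinates in $S$, put $G_j=0$ for $j\notin S$, and for $j\in S$ put
$$G_j=\frac{x_jH_j}{p_j},\qquad H_j=\sum_{|\nu|\le N}c_\nu e^{\mathrm i\nu w_jx_j}\prod_{l\in S\setminus\{j\}}\Big(1+\frac{e^{\mathrm i\nu w_lx_l}-1}{p_l}\Big).\tag{2}$$

TRAD takes one polynomial $F_y$ for each label, of degree at most $N$ and with $\|F_y\|\le B$. Define
$$V=\frac{32d}{k}B^2e^{32N^2\sigma^2},\qquad \delta=Be^{16N^2\sigma^2-\kappa/10}.\tag{3}$$

> **Algorithm 1: TRAD**
>
> **Input:** $n$ examples and the polynomials $F_y$.
>
> 1. Set $w^{(1)}=0$ and $\eta=(nV)^{-1/2}$.
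> 2. For $i=1,\dots,n$:
>    - compute $G^{(i)}$ from $x_i$ by (1) and (2), with $w=w^{(i)}$ and $F=F_{y_i}$;
>    - let $w^{(i+1)}$ be the projection of $w^{(i)}-\eta G^{(i)}$ onto $\mathbb B$.
> 3. **Output** $\hat w$, chosen uniformly from $w^{(1)},\dots,w^{(n)}$.

### B. Main Provable Results

We begin with the accuracy of the estimator. All proofs are in Appendix B.

**Theorem 1.** *Let $w,x\in\mathbb B$, and let $F$ have degree at most $N$ and $\|F\|\le B$. Then $G$ is real, uses at most $k$ attributes, and satisfies*
$$\mathbb E\|G\|^2\le V,\qquad \|\mathbb EG-F(\langle w,x\rangle)x\|\le\delta .$$

For classification, the governing quantity is
$$\Phi=\Big(\frac{\sigma^2L^4}{\gamma^2}\Big)^{1/3}.$$

**Theorem 2.** *For a sufficiently large $C_0$, suppose that*
$$\kappa\ge C_0\Big(\Phi+\log\frac1{\gamma\varepsilon}\Big).\tag{4}$$
*Then TRAD, with explicit polynomials $F_{\pm1}$, gives*
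$$n_{\rm mar}\le\frac{d}{k\gamma^2}\,e^{C(\Phi+L)}.$$

**Theorem 3.** *If $\kappa\ge\max\{2,\Phi\}$, then*
$$n_{\rm mar}\ge\frac1{50}\max\Big\{\frac dk,\ \frac{\min\{d,\gamma^{-2}\}}{\varepsilon},\ e^{\Phi/400}\Big\}.$$

The two bounds match on the logarithmic scale.

**Corollary 1.** *Under (4),*
$$\log n_{\rm mar}\asymp\Phi+\log\frac d{k\gamma\varepsilon}.$$

**Remark 1.** For $k\le d/2$ we have $\sigma^2\asymp1/k$, and (4) holds once $k\ge C_1L/\sqrt\gamma$. For $k>d/2$ we have $\sigma^2\asymp(d-k)/d^2$, and (4) holds once $d-k\ge C_1\big(L^2/(\gamma d)+\log\frac1{\gamma\varepsilon}\big)$.

**Remark 2.** The cube root comes from a balance of two costs. A perceptron update needs a weight that is at least one on mistakes and small beyond the margin. The weight may be very large on mistakes. This freedom allows degree $N\ll L/\gamma$ at height $\exp(O(L^2/(\gamma N)))$, while Theorem 1 charges $\exp(O(N^2\sigma^2))$ for the degree. The two exponents meet at $\Phi$.

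We can now locate the budget at which learning becomes polynomial, without assuming (4).

**Corollary 2.** *Let $\gamma\to0$, with $d\ge1/\gamma$, with $k\le d/2$, and with $d$ and $1/\varepsilon$ polynomially bounded in $1/\gamma$. Then $n_{\rm mar}$ is polynomially bounded in $1/\gamma$ if and only if*
$$k=\Omega\Big(\frac{\log^4(1/\varepsilon)}{\gamma^2\log^3(1/\gamma)}\Big).$$
*For fixed $\varepsilon$ and $k\asymp\gamma^{-\alpha}$ with $\frac12<\alpha<2$, we have $n_{\rm mar}=\exp\big(\Theta(\gamma^{-(2-\alpha)/3})\big)$.*

### C. Computational Complexity

For each frequency, prefix and suffix products give all the products in (2) in $O(k)$ operations. Given the coefficients of $F_y$, one example therefore costs $O(d+kN)$ arithmetic operations and evaluations of the exponential. For classification, $N=O(L/\gamma)$, and the coefficients are computed once with $\mathrm{poly}(N)$ operations. Hence Corollary 2 also gives the threshold for polynomial arithmetic cost.

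### D. Analysis of Convex Losses

For convex losses the exponent is $\Gamma=\sigma^2/\varepsilon^2$.

**Theorem 4.** *For a sufficiently large $C_0$, suppose that $\kappa\ge C_0(\Gamma+L)$. For every convex 1-Lipschitz loss, TRAD gives*
$$n_\ell\le\frac{Cd}{k\varepsilon^2}\,e^{C\Gamma}.$$
*For the absolute and hinge losses,*
$$n_\ell\ge\max\Big\{\frac d{2k},\ \frac1{256\varepsilon^2},\ ce^{c\Gamma}\Big\},\qquad\text{so that}\qquad\log n_\ell\asymp\Gamma+\log\frac d{k\varepsilon}.$$

**Remark 3.** For $k\le d/2$, the hypothesis holds once $k\ge C_1/\varepsilon$. If also $k\ge\varepsilon^{-2}$, then every convex Lipschitz loss, including that of support vector regression, has the least-squares rate $O(d/(k\varepsilon^2))$ under a strict budget.

## IV. Conclusion

We have determined the tradeoff between attributes and examples for large-margin classification and for the hinge and absolute losses, up to constants in the exponent. In both cases the budget acts like Gaussian noise of variance of order $1/k-1/d$ on the prediction. We have not identified the sharp constants. Outside the stated ranges of $k$, we claim only the bounds that follow from monotonicity in $k$.

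## Appendix A: Preliminaries

We use two classical facts [15].

**Fact 1 (Bernstein).** A trigonometric polynomial $F$ of degree at most $N$ satisfies $\|F'\|\le N\|F\|$.

**Fact 2 (Fejér–Korovkin).** For each $N\ge1$, there is a random variable $\xi\in[-\pi,\pi]$ whose density is an even trigonometric polynomial of degree at most $N$ and which satisfies $\mathbb E\cos\xi=\cos\frac{\pi}{N+2}$.

Since $\xi^2\le\frac{\pi^2}2(1-\cos\xi)$, this variable has $\mathbb E|\xi|\le5/N$.

Below, $T_m$ is the Chebyshev polynomial of degree $m$. Lemma 1 supplies the weight described in Remark 2, and the other three lemmas serve the lower bounds.

**Lemma 1.** *Let $M,h$ be integers with $20\le M\le1/\gamma$ and $h\ge1$, and put $q=\lceil\sqrt{10e/(M\gamma)}\rceil$. There is a trigonometric polynomial $g$ of degree at most $Mqh$ such that*
$$0\le g\le e^{2qh}\ \text{ on }\mathbb R,\qquad g\ge1\ \text{ on }[-1,0],\qquad tg(t)\le2\pi\gamma e^{-h}\ \text{ on }[\gamma,1].$$

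**Lemma 2.** *Let $m\ge1$, $0<\rho\le\frac12$, $U>0$ and $0\le a<\rho^2U$. There are points $t_0,\dots,t_m\in[\rho^2U,U]$ and reals $\lambda_i$ with $\sum_i|\lambda_i|\le e^{3\rho m}$ such that $f(a)=\sum_i\lambda_if(t_i)$ for every polynomial $f$ of degree at most $m$.*

For an integer $D>k$, let $u=D^{-1/2}(1,\dots,1)\in\mathbb R^D$ and $Z\sim\mathcal N(0,I_D)$. Let $R$ have the law of $(Z-\langle Z,u\rangle u)/(4\sqrt D)$, conditioned on having norm at most $\frac12$. Then $R$ is symmetric, has exchangeable coordinates, and is orthogonal to $u$.

**Lemma 3.** *Let $P,Q$ be distributions on $[-U,U]$ with the same first $m$ moments, where $1\le m\le D$ and $U^2\le\frac m{128}(\frac1k-\frac1D)$. Let $t$ be independent of $R$. The laws of the first $k$ coordinates of $tu+R$ under $t\sim P$ and under $t\sim Q$ are within total variation distance $3e^{-m/2}$.*

**Lemma 4.** *Split an example into a block of $D>k$ attributes and side data $\omega$, consisting of the label and any other attributes. Suppose that two distributions $\mathcal D_\pm$ satisfy the following.*

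1. *The law of $\omega$ is the same under both.*
2. *Given $\omega$, the block is exchangeable under both, and the two laws of its first $k$ coordinates are within total variation distance $\tau$.*
3. *For every possible output, the two errors (or the two excess risks) sum to at least $8\varepsilon$.*

*Then attaining expected error (or excess risk) at most $\varepsilon$ under both requires $n\ge3/(4\tau)$.*

## Appendix B: Theoretical Proofs

### A. Proof of Lemma 1

Let $\xi$ have the Fejér density
$$K(v)=\frac1{2\pi M}\,\frac{\sin^2(Mv/2)}{\sin^2(v/2)},\qquad |v|\le\pi,$$
and put $s(t)=\mathbb E\,\mathrm{sgn}\sin(t+\xi)$. This is an odd trigonometric polynomial of degree less than $M$, with $|s|\le1$. For $t\in[0,1]$, symmetry gives
$$s(t)=\mathbb P(|\xi|<t)-\mathbb P(|\xi|>\pi-t).$$

We have $K(v)\ge2M/\pi^3$ for $|v|\le1/M$, so the first probability is at least $\frac18\min\{Mt,1\}$. We have $K(v)\le1/(4M)$ for $|v|\ge\pi-1$, so the second is at most $t/(2M)\le\frac1{40}\min\{Mt,1\}$. Finally, $K(v)\le\pi/(2Mv^2)$. Therefore, on $(0,1]$,
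$$s(t)\ge\tfrac1{10}\min\{Mt,1\},\qquad 1-s(t)\le2\,\mathbb P(|\xi|\ge t)\le\frac{2\pi}{Mt}.\tag{5}$$

Next consider the polynomial of degree $q-1$ given by
$$A(s)=\frac{1-T_q(1-2s)}{2q^2s},\qquad A(0)=1.$$
For $s=\sin^2\theta\in(0,1]$,
$$0\le A(s)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^2\le\min\Big\{1,\frac1{q^2s}\Big\}.$$
For $s=-\sinh^2\theta\in[-1,0]$, we have $e^{2|\theta|}\le6$, and so
$$A(s)=\Big(\frac1q\sum_{j=0}^{q-1}e^{(q-1-2j)\theta}\Big)^2\in[1,6^{q-1}].$$

Define $g(t)=(1-s(t))A(s(t))^h$. Its degree is at most $Mqh$, and $0\le g\le2\cdot6^{(q-1)h}\le e^{2qh}$. On $[-1,0]$ we have $s\le0$, so $g\ge1$.

On $[\gamma,1]$, (5) gives $A(s(t))\le10/(q^2M\gamma)\le1/e$. It also gives
$$(1-s(t))A(s(t))\le\frac{10\min\{1,2\pi/(Mt)\}}{q^2\min\{Mt,1\}}\le\frac{20\pi}{q^2Mt}\le\frac{2\pi\gamma}{et}.$$
Multiplying by the remaining $h-1$ factors of $A$ proves the last claim. ∎

### B. Proof of Lemma 2

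Let
$$f_*(t)=T_m\Big(\frac{1+\rho^2-2t/U}{1-\rho^2}\Big).$$
Let $t_0<\dots<t_m$ be its extremal points in $[\rho^2U,U]$, so that $f_*(t_i)=(-1)^i$. Take the Lagrange weights $\lambda_i=\prod_{j\ne i}\frac{a-t_j}{t_i-t_j}$. Since $a<t_0$, the sign of $\lambda_i$ is $(-1)^i$. Hence
$$\sum_i|\lambda_i|=f_*(a)\le f_*(0)\le\Big(\frac{1+\rho}{1-\rho}\Big)^m\le e^{3\rho m},$$
where we used $T_m(z)\le(z+\sqrt{z^2-1})^m$ for $z\ge1$. ∎

### C. Proof of Lemma 3

Since $\mathbb P(\|Z\|^2>4D)\le(4e^{-3})^{D/2}\le e^{-D/2}$, removing the conditioning from $R$ changes each law by at most $e^{-m/2}$.

Without the conditioning, coordinate $j$ multiplied by $\sqrt D$ is $t+(Z_j-\bar Z_D)/4$, where $\bar Z_r$ is the mean of $Z_1,\dots,Z_r$. The mean of the first $k$ of these values is $t+(\bar Z_k-\bar Z_D)/4$. Its noise term is Gaussian with variance
$$v^2=\tfrac1{16}\big(\tfrac1k-\tfrac1D\big).$$
The deviations from this mean are $(Z_j-\bar Z_k)/4$. They are independent of both $t$ and $\bar Z_k-\bar Z_D$. It therefore suffices to compare $P*\mathcal N(0,v^2)$ with $Q*\mathcal N(0,v^2)$.

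The density of $\mathcal N(t,v^2)$ relative to $\mathcal N(0,v^2)$ at the point $vz$ is $\sum_j(t/v)^j\mathrm{He}_j(z)/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal under the standard Gaussian, with squared norms $j!$. The $j$th moments of $P$ and $Q$ agree for $j\le m$ and otherwise differ by at most $2U^j$. By Cauchy–Schwarz and $U^2/v^2\le m/8$, the squared total variation distance is at most
$$\sum_{j>m}\frac{(U/v)^{2j}}{j!}\le\sum_{j>m}(e/8)^j\le e^{-m}.$$
Adding the two conditioning errors gives the claim. ∎

### D. Proof of Lemma 4

Reveal all side data to the learner. Answer its $j$th request for a new coordinate of a block with the $j$th coordinate of that block. By exchangeability and the independence of the examples, each answer has the correct conditional law given the history.

The output is thus a fixed randomized function of $n$ independent copies of $\omega$ and the first $k$ block coordinates. Its two laws $\mu_\pm$ satisfy $\mathrm{TV}(\mu_+,\mu_-)\le n\tau$.

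Integrate condition 3 against $\min\{\mu_+,\mu_-\}$. A successful learner must then satisfy $2\varepsilon\ge8\varepsilon(1-\mathrm{TV}(\mu_+,\mu_-))$, that is,
$$\mathrm{TV}(\mu_+,\mu_-)\ge\tfrac34.\tag{6}$$
The claim follows. ∎

### E. Proof of Theorem 1

Put $z_l=w_lx_l$, $t=\sum_lz_l$, $I_l=\mathbf 1\{l\in S\}$ and $\chi_l=I_l/p_l-1$. For the analysis, define $H_j$ by (2) for every $j$ and every $S$. It is independent of $I_j$.

*Moments of $H_j$.* We have
$$1+\frac{I_l}{p_l}(e^{\mathrm i\nu z_l}-1)=e^{\mathrm i\nu z_l}\big(1+\chi_l(1-e^{-\mathrm i\nu z_l})\big).$$
Let $\nabla_lF(t)=F(t)-F(t-z_l)$ and $\nabla_J=\prod_{l\in J}\nabla_l$. Expanding the product in (2) gives
$$H_j=\sum_{J\subseteq[d]\setminus\{j\}}(\nabla_JF)(t)\prod_{l\in J}\chi_l .$$
In particular, $H_j$ is real. The $\chi_l$ are independent and centered, so the summands are orthogonal and $\mathbb EH_j=F(t)$.

Each $\nabla_l$ preserves the degree bound, so Fact 1 gives $\|\nabla_JF\|\le B\prod_{l\in J}N|z_l|$. By (1),
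$$z_l^2\,\mathbb E\chi_l^2=\frac{32\sigma^2w_l^2x_l^2}{w_l^2+1/d}\le32\sigma^2x_l^2.$$
Therefore
$$\mathbb EH_j^2\le B^2\prod_l(1+32N^2\sigma^2x_l^2)\le B^2e^{32N^2\sigma^2}.\tag{7}$$

*The size of $S$.* Put $r=d-k$. The numbers $w_j^2+1/d$ have mean at most $2/d$. By concavity, the $p_j$ have mean at most $p=k/(k+16r)$. Hence
$$\mathbb P(|S|\ge k)\le2^{-k}\,\mathbb E2^{|S|}\le2^{-k}(1+p)^d.$$
If $k\le r$, then $pd\le2k/17$, and the right side is at most $e^{-k/5}$. If $k>r$, then $d(1-p)/2\ge16r/17$, and the right side equals
$$2^r\Big(1-\frac{1-p}2\Big)^d\le2^re^{-16r/17}\le e^{-r/5}.$$
In both cases,
$$\mathbb P(|S|\ge k)\le e^{-\kappa/5}.\tag{8}$$

*The two bounds.* The estimator is
$$G_j=\frac{I_jx_j}{p_j}\,H_j\,\mathbf 1\{|S\setminus\{j\}|<k\}.$$
Since $1/p_j\le1+32d\sigma^2\le32d/k$, (7) gives $\mathbb EG_j^2\le Vx_j^2$. Moreover,
$$\mathbb EG_j-F(t)x_j=-x_j\,\mathbb E\big[H_j\mathbf 1\{|S\setminus\{j\}|\ge k\}\big].$$
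By Cauchy–Schwarz, (7) and (8), this has absolute value at most $\delta|x_j|$. Both claims now follow from $\|x\|\le1$. ∎

### F. Proof of Theorem 2

We first record the usual gradient descent inequality [16]. For $w^*\in\mathbb B$,
$$\|w^{(i+1)}-w^*\|^2\le\|w^{(i)}-w^*\|^2-2\eta\langle G^{(i)},w^{(i)}-w^*\rangle+\eta^2\|G^{(i)}\|^2.$$
Sum over $i$ and apply Theorem 1. Since $(x_i,y_i)$ is independent of $w^{(i)}$, a fresh example $(x,y)$ satisfies
$$\mathbb E\big[F_y(\langle\hat w,x\rangle)\langle x,\hat w-w^*\rangle\big]\le\sqrt{V/n}+2\delta.\tag{9}$$

*Parameters.* Put
$$\Psi=\Phi+L,\qquad h=\lceil L\rceil+3\le2L,\qquad M=\Big\lfloor\frac{L^2}{\gamma\Psi^2}\Big\rfloor\le\frac1\gamma.$$
We check that $M\ge20$. If $\Phi\le L$, then $L^2/(\gamma\Psi^2)\ge1/(4\gamma)\ge20$. Otherwise, by (4),
$$\frac{L^2}{\gamma\Psi^2}\ge\frac{L^2}{4\gamma\Phi^2}=\frac1{4\sigma\sqrt\Phi}\ge\frac14\sqrt{\frac k\Phi}\ge20.$$

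Take $g$ from Lemma 1 and put $F_y(t)=-y\,g(yt)$, with $N=Mqh$ and $B=e^{2qh}$. Since $q\le7/\sqrt{M\gamma}$,
$$N^2\sigma^2\le\frac{196L^2M\sigma^2}{\gamma}\le\frac{196\Phi^3}{\Psi^2}\le196\Phi,\qquad \log B\le\frac{28L}{\sqrt{M\gamma}}\le40\Psi.$$
Thus $V\le(d/k)e^{C\Psi}$. For large $C_0$, (4) also gives $\delta\le\gamma\varepsilon/6$.

*Error.* Let $w^*$ be a separator with margin $\gamma$, and put $t=y\langle\hat w,x\rangle\in[-1,1]$. The integrand in (9) is
$$g(t)\big(y\langle w^*,x\rangle-t\big)\ge g(t)(\gamma-t)\ge\gamma\mathbf 1\{t\le0\}-2\pi\gamma e^{-h}.$$
The last step applies Lemma 1 separately on $[-1,0]$, $(0,\gamma]$ and $(\gamma,1]$. Consequently,
$$\mathbb P(y\langle\hat w,x\rangle\le0)\le2\pi e^{-h}+\frac{\sqrt{V/n}}\gamma+\frac{2\delta}\gamma.$$
For $n=\lceil9V/(\gamma\varepsilon)^2\rceil$, each term is at most $\varepsilon/3$. This $n$ obeys the stated bound. ∎

### G. Proof of Theorem 3

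In all three constructions, $y$ is a uniform sign, independent of the other random choices.

*The term $d/k$.* Fix a uniformly random index $J$ and sign $b$, and let $x=yb\,e_J$. The margin is one. Consider the run in which every requested attribute is zero. It touches at most $nk$ indices and is independent of $(J,b)$. With probability at least $1-nk/d$ it misses $J$. It then coincides with the true run, and its error averaged over $b$ is $\frac12$. Thus $n\ge d/(2k)$.

*The term $\min\{d,\gamma^{-2}\}/\varepsilon$.* Let $s=\min\{d,\lfloor\gamma^{-2}\rfloor\}-1$, and fix independent uniform signs $b_1,\dots,b_s$. Let $yx=e_d$ with probability $1-8\varepsilon$, and let $yx=b_je_j$ with probability $8\varepsilon/s$ for each $j\le s$. The margin is $(s+1)^{-1/2}\ge\gamma$.

If no training point equals $\pm e_j$, the output is independent of $b_j$. The expected error is therefore at least $4\varepsilon(1-8\varepsilon n/s)$. This forces
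$$n\ge\frac{3s}{32\varepsilon}\ge\frac{\min\{d,\gamma^{-2}\}}{50\varepsilon}.$$

*The exponential term.* Put $m=\lfloor\Phi/200\rfloor$. If $m<L$, then $e^{\Phi/400}\le1/\varepsilon$, and the preceding bound suffices. Assume that $m\ge L$, and set
$$D=d-1,\qquad\rho=\frac L{6m},\qquad U=\frac{4\gamma}{\rho^2}=\frac{144\gamma m^2}{L^2}.$$
Since $d-k\ge2$, we have $\frac1k-\frac1D\ge\sigma^2/2$. Hence
$$U^2=144^2\,\sigma^2m\,\frac{m^3}{\Phi^3}\le\frac{\sigma^2m}{256}\le\frac m{128}\Big(\frac1k-\frac1D\Big).$$
Also $m\le k$, so $U\le\frac1{16}$.

Apply Lemma 2 with $a=0$. Constants are reproduced, so $\sum_i\lambda_i=1$. With $\lambda_i^\pm$ the positive and negative parts, put
$$W=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-\le e^{L/2}.$$
Let $P$ put mass $\lambda_i^+/W$ at $t_i$. Let $Q$ put mass $\lambda_i^-/W$ at $t_i$ and mass $1/W$ at zero. These distributions have the same first $m$ moments. Moreover, $P$ is supported on $[4\gamma,U]$, $Q$ is supported on $[0,U]$, and
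$$Q(\{0\})\ge\sqrt\varepsilon\ge16\varepsilon.$$

For $b=\pm1$, define $\mathcal D_b$ as follows. Draw a uniform sign $\zeta$. Draw $t\sim Q$ if $\zeta=b$, and $t\sim P$ otherwise. With an independent $R$, put
$$x=y\,(tu+R,\ \zeta/2)\in\mathbb R^{D+1}.$$
Then $\|x\|\le1$. The unit vector $w_b=(u,4\gamma b)/\sqrt{1+16\gamma^2}$ satisfies
$$y\langle w_b,x\rangle=\frac{t+2\gamma b\zeta}{\sqrt{1+16\gamma^2}}\ge\frac{2\gamma}{\sqrt{1+16\gamma^2}}\ge\gamma,$$
so both distributions have margin $\gamma$.

We verify the conditions of Lemma 4. The side data $(y,x_d)$ have the same law under both distributions. Lemma 3 gives condition 2 with $\tau=3e^{-m/2}$.

For condition 3, the event $\{\zeta=b,\ t=0\}$ has probability at least $8\varepsilon$ under $\mathcal D_b$. On this event, $x=(yR,yb/2)$. By the symmetry of $R$, the conditional law of $x$ does not depend on $b$. The label, however, is $b\,\mathrm{sgn}(x_d)$. Hence the two errors of any classifier sum to at least $8\varepsilon$.

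Lemma 4 now gives $n\ge e^{m/2}/4\ge e^{\Phi/400}/7$. ∎

### H. Proof of Corollaries 1 and 2

The upper bound in Corollary 1 is Theorem 2. For the lower bound, $\sigma^2\ge d^{-2}$ and $\Phi\le d$ imply $d\ge\gamma^{-2/5}$. The middle term of Theorem 3 then gives
$$\log n_{\rm mar}\ge\tfrac14\log\tfrac1{\gamma\varepsilon}\ge1.$$
This absorbs the additive constants in the logarithms of the other two terms, and Corollary 1 follows.

For Corollary 2, let $k_0=\lceil C_1L/\sqrt\gamma\rceil$, which is at most $d/2$ for small $\gamma$. For $k_0\le k\le d/2$, Corollary 1 gives
$$\log n_{\rm mar}=\Theta\Big(\Big(\frac{L^4}{k\gamma^2}\Big)^{1/3}+\log\frac1\gamma\Big).$$
Both assertions follow in this range. For $k<k_0$, monotonicity in $k$ gives $\log n_{\rm mar}\ge cL/\sqrt\gamma$, so $n_{\rm mar}$ is superpolynomial. Such budgets also lie below the stated threshold. ∎

### I. Proof of Theorem 4

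*Upper bound.* Take $\xi$ from Fact 2 with $N=\lceil60/\varepsilon\rceil$. Let $\tilde t$ be the representative of $t+\xi$ modulo $2\pi$ in $[-\pi,\pi)$. Define $F_y(t)=\mathbb E\,\ell'(\tilde t,y)$, where $\ell'$ is the right derivative. As a periodic convolution with the density of $\xi$, this has degree at most $N$, and $\|F_y\|\le1$.

Let $|t|\le1$. Either $\tilde t=t+\xi$, or $|\xi|\ge\pi-1$ and $|\tilde t-t|\le\pi+1$. In both cases $|\tilde t-t|\le2|\xi|$. Convexity and the Lipschitz property give
$$\ell(t,y)-\ell(t^*,y)\le\ell'(\tilde t,y)(t-t^*)+2|\tilde t-t|.$$
Taking expectations over $\xi$,
$$\ell(t,y)-\ell(t^*,y)\le F_y(t)(t-t^*)+20/N.$$

By (9), the expected excess risk is at most $\varepsilon/3+\sqrt{V/n}+2\delta$. Here $V\le32(d/k)e^{C\Gamma}$, and $\delta\le\varepsilon/6$ for large $C_0$. Take $n=\lceil9V/\varepsilon^2\rceil$.

*The two polynomial lower bounds.* If $y=1$ and $\|x\|\le\frac12$, both losses equal a constant minus $\langle w,x\rangle$.

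For $x=b\,e_J/2$, the excess risk averaged over $b$ is $\frac12$. The first argument in the proof of Theorem 3 then gives $n\ge d/(2k)$.

Next let $x=\pm e_1/2$, with probability $\frac12+4b\varepsilon$ for the plus sign. The excess risks $4\varepsilon(1-bw_1)$ sum to $8\varepsilon$, so (6) applies. The two example laws have Kullback–Leibler divergence at most $257\varepsilon^2$. Pinsker's inequality gives $257\varepsilon^2n\ge9/8$, and hence $n\ge1/(256\varepsilon^2)\ge1/\varepsilon$.

*The exponential lower bound.* Let $m=\lfloor2^{-32}\Gamma\rfloor\le k$. We may assume that $m\ge1$, since the bound is otherwise trivial. Put
$$D=d,\qquad U=\frac{\sigma\sqrt m}{16}\le\frac1{16},\qquad\rho=\frac1{3m},\qquad a=\frac{\rho U}9=\frac{\sigma}{432\sqrt m}\ge128\varepsilon.$$

Apply Lemma 2 to the interval $[\rho^2U^2,U^2]$ and the point $a^2$. Write its nodes as $v_i^2$, with $v_i\in[\rho U,U]$. Then $\sum_i|\lambda_i|\le e$, and every odd polynomial $f$ of degree at most $2m+1$ satisfies
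$$f(a)=\sum_i\lambda_i\frac a{v_i}f(v_i).$$

Place mass one at $a$ and mass $|\lambda_i|a/v_i$ at $-\mathrm{sgn}(\lambda_i)v_i$. This measure annihilates all such $f$, and its total mass is at most $1+e/9\le\frac43$. Let $P_+$ be its normalization, and let $P_-$ be the reflection of $P_+$. The two distributions have mean zero and the same first $m$ moments, and $P_b(\{ba\})\ge\frac34$.

For the absolute loss, let
$$y=\tfrac12,\qquad x=(\tfrac34+t)u+R,\qquad t\sim P_b.$$
Then $x\in\mathbb B$. Denote the risk by $\mathcal R_b$. Since $R$ is centered and independent of $t$, Jensen's inequality gives $\mathcal R_b(w)\ge\mathcal R_b(\theta u)$ for $\theta=\langle w,u\rangle$.

Put $\theta_b=1/(\frac32+2ba)\in(0,1)$. The predictor $\theta_bu$ has zero loss on the atom $t=ba$. Since $\frac34+t\in[\frac{11}{16},\frac{13}{16}]$,
$$\mathcal R_b(\theta u)-\mathcal R_b(\theta_bu)\ge\Big(\frac34\cdot\frac{11}{16}-\frac14\cdot\frac{13}{16}\Big)|\theta-\theta_b|\ge\frac{|\theta-\theta_b|}4.$$
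As $\theta_--\theta_+\ge a$, the two excess risks of any $w$ sum to at least $a/4$.

For the hinge loss, use $(x,+1)$ with probability $\frac12$, with the same $x$, and use $(\frac38u,-1)$ otherwise. Since $z_+=(|z|+z)/2$ and $\mathbb Ex=\frac34u$, the risk of $w\in\mathbb B$ is
$$\tfrac14\mathcal R_b(w)+\tfrac14\big(\tfrac12-\tfrac34\theta\big)+\tfrac12\big(\tfrac12+\tfrac38\theta\big)=\tfrac14\mathcal R_b(w)+\tfrac38.$$
The two excess risks thus sum to at least $a/16\ge8\varepsilon$.

For either loss, Lemmas 3 and 4 apply with the label as side data, since the common shift $\frac34u$ does not affect total variation. They give $n\ge e^{m/2}/4\ge ce^{c\Gamma}$. ∎
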